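\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\RH}{\mathbb{RH}_\infty}
\newcommand{\Ltwo}{\mathcal{L}_2[0,T]}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Lossless Riccati Test for Finite Horizon Robustness of LTV Systems\\
with Several Integral Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient test for a finite-horizon
gain bound to follow, with a strict margin, from $m$ integral quadratic
constraints (IQCs). The uncertain system is a linear time-varying (LTV)
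plant in feedback with a perturbation. The existing test of Seiler,
Moore, Meissen, Arcak, and Packard solves one Riccati differential
equation for one combination of the IQCs. It can be conservative by an
arbitrary factor even for $m=2$. The test given here appends $r$
integrators and uses a family of Riccati equations, or differential
linear matrix inequalities, indexed by the unit sphere in $\R^r$. The
existing test is the case $r=1$. It is shown that $r=m^2$ is lossless
for every state dimension, horizon, and margin, and that no order below
$\lfloor m/2\rfloor+1$ has this property. For two IQCs the test reduces
to a sign change of the Riccati escape direction along a closed path of
multipliers. Under conditions on the feedthrough matrices, and with
enough IQCs from standard lists, the test recovers the true worst-case
gain for norm-bounded blocks that are either general causal operators or
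scalar time-invariant systems. Two examples are worked by hand.
\end{abstract}

\section{Introduction}

This paper concerns the conservatism of robustness tests for linear
time-varying (LTV) systems on a finite horizon. Such tests are applied to
robots and launch vehicles that are linearized along a trajectory
\cite{seiler19,biertumpfel21}. The model is a feedback connection
$F_u(G,\Delta)$ of a known LTV system $G$ and a perturbation $\Delta$
that satisfies integral quadratic constraints (IQCs) \cite{megretski97}.
Seiler, Moore, Meissen, Arcak, and Packard \cite{seiler19} proved that
the gain is less than $\gamma$ if a differential linear matrix inequality
(DLMI) is feasible or, equivalently, if a Riccati differential equation
(RDE) has a solution on the whole horizon.

That condition is only sufficient. Several IQCs enter it through a single
conic combination, which is an application of the S-procedure. This step
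is lossless for one constraint \cite{polik07}. On an infinite horizon it
is also lossless for any number of time-invariant constraints, because
signals can be shifted apart in time \cite{megretski93}. No such shifts
are available for an LTV system on $[0,T]$, and the loss can be
arbitrarily large.

The main contribution of this paper is a DLMI/RDE condition that has no
such loss. Nominal results on quadratic costs are collected first
(Section~\ref{sec:nom}). The new condition (Section~\ref{sec:rob})
appends $r$ integrators to the system. Each unit vector $s\in\R^r$
receives its own combination of the IQCs, and the terminal cost penalizes
the component of the integrator state orthogonal to $s$.
Theorem~\ref{thm:main} shows that, for $m$ IQCs, the order $r=m^2$
certifies every gain bound that the IQCs imply with a strict margin. It
needs no assumption on the inertia of the multipliers, on feedthrough, or
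on controllability. Theorem~\ref{thm:two} gives a form of the test for
two IQCs that uses only the Hamiltonian system of the original RDE.
Theorem~\ref{thm:ops} shows that, under conditions on the feedthrough
matrices and with enough IQCs, the test is exact for two standard classes
of norm-bounded operators. A convex version, whose order grows with the
desired accuracy, is given in Section~\ref{sec:comp}. The examples
(Section~\ref{sec:ex}) show that the improvement over \cite{seiler19} is
unbounded and that the order must grow at least linearly in $m$.

The closest work on LTV systems is \cite{seiler19}, which was preceded by
\cite{jonsson02}. Later papers allow time-varying IQC filters
\cite{buch20} or optimize the multiplier directly through the RDE
\cite{biertumpfel21,seiler23}. These papers certify a bound with a single
multiplier. For a time-invariant plant with one IQC, \cite{rousse19}
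describes the reachable set, under additional assumptions, as an
intersection of paraboloids generated by RDEs.

The proofs also draw on work on systems of quadratic inequalities.
Multipliers whose index is bounded by the number of constraints come from
second-order optimality theory, in particular from Arutyunov
\cite{arutyunov98,arutyunov02}. Lemma~\ref{lem:index} is a version of
that bound. Agrachev and Lerario \cite{agrachev12} compute the homology
of the solution set in finite dimensions from the inertia of the linear
combinations, and they note that the approach extends to integral
inequalities. Their space of pairs (multiplier, vector) is used below.
Blekherman and Dunbar \cite{blekherman24} use that theory to certify
infeasibility of three quadratic inequalities by a loop of combinations
with one eigenvalue of the wrong sign. Theorem~\ref{thm:two} is an
$\mathcal{L}_2$ counterpart of their criterion in Riccati form. The main
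addition to this literature is a certificate, for any $m$, whose
parameter space and rank depend on $m$ alone.

\medskip
\noindent\textbf{Notation:} The Euclidean norm is $|\cdot|$ and
$\Sigma_r$ is the unit sphere in $\R^r$. The norm and inner product of
$\Ltwo$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, with $T<\infty$. The
bilinear form of a quadratic form $J$ is $J(u,h)$. The notation $J\ll0$
means that $J(u)\le-\epsilon\|u\|^2$ for some $\epsilon>0$ and all $u$.
State and cost matrices are piecewise continuous with one-sided limits,
and matrix inequalities are required for all $t\in[0,T]$, including these
limits. Solutions of RDEs and DLMIs are symmetric, continuous, and
piecewise continuously differentiable. $\RH$ is the set of stable, proper,
real rational functions.

\section{Nominal Performance}
\label{sec:nom}

\subsection{Quadratic Costs and the Bounded Real Lemma}

Consider the system $\dot x=A(t)x+B(t)u$ with $x(0)=0$ and the cost
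\begin{align}
\label{eq:J}
J(u):=x(T)^TFx(T)+\int_0^T\bmat{x\\u}^T\bmat{Q&S\\S^T&R}\bmat{x\\u}dt .
\end{align}
The associated RDE and DLMI are
\begin{align}
\label{eq:RDE}
&\dot Y+A^TY+YA+Q-(YB+S)R^{-1}(YB+S)^T=0, && Y(T)=F,\\
\label{eq:DLMI}
&\bmat{\dot P+A^TP+PA&PB\\B^TP&0}+\bmat{Q&S\\S^T&R}\preceq-\epsilon I,
&& P(T)\succeq F .
\end{align}

\begin{thm}[{\cite[Theorem 1]{seiler19}}]
\label{thm:BRL}
The following are equivalent:
\begin{enumerate}
\item $J\ll0$.
\item $R\prec0$ and the RDE \eqref{eq:RDE} has a solution on $[0,T]$.
\item The DLMI \eqref{eq:DLMI} has a solution for some $\epsilon>0$.
\end{enumerate}
\end{thm}

In \cite{seiler19} the DLMI is written as its Schur complement and
$R\prec0$ is a hypothesis. This hypothesis is clearly implied by
Statement~3. It also holds whenever $J\le-\epsilon\|\cdot\|^2$ on a
closed subspace of finite codimension. Otherwise $z^TR(t)z>-\epsilon/2$
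on some interval for some unit vector $z$. The subspace contains an
orthonormal sequence of inputs with direction $z$ and support in this
interval. The form $J(u)-\int_0^Tu^TRu\,dt$ is compact and so tends to
zero along the sequence, which is a contradiction.

\subsection{Escape Directions}

Assume $R\prec0$ and let $(X_1,X_2)$ solve the Hamiltonian system
\begin{align}
\label{eq:Ham}
\bmat{\dot X_1\\ \dot X_2}=
\left(\bmat{A&0\\-Q&-A^T}+\bmat{-B\\S}R^{-1}\bmat{S^T&B^T}\right)
\bmat{X_1\\X_2},\qquad \bmat{X_1(T)\\X_2(T)}=\bmat{I\\F}.
\end{align}
The RDE solution is $X_2X_1^{-1}$, and it escapes when $X_1$ becomes
singular. The linear system \eqref{eq:Ham} can be integrated past that
time. A unit vector $y$ is an \emph{escape direction} if $X_1(\tau)y=0$
for some $\tau\in[0,T]$. The corresponding \emph{escape input} is zero
before $\tau$ and equals $-R^{-1}(S^TX_1+B^TX_2)y$ after $\tau$. It
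steers the state to $x(T)=y$. Let $\mathcal{E}$ be the span of all escape
inputs, and call $N:=\dim\mathcal{E}$ the \emph{escape number}. The RDE
has a solution on $[0,T]$ exactly when $N=0$.

Let $\nu_k$ be the supremum, over $k$-dimensional subspaces, of the
minimum of $J$ on the unit sphere of the subspace. These min-max values
depend continuously on $J$ in the operator norm. If $\nu_2<\nu_1$ then
$\nu_1$ is a simple isolated eigenvalue. Its unit eigenvector $\sigma$ is
unique up to sign, and $J(u)\le\nu_2\|u\|^2$ for $u\perp\sigma$. The next
lemma is a case of the classical Morse index theorem. A proof without
controllability assumptions is included in Appendix~\ref{app:two}.

\begin{lem}
\label{lem:morse}
$\nu_2<0\le\nu_1$ if and only if $R\prec0$ and $N=1$.
\end{lem}

\section{Robust Performance}
\label{sec:rob}

\subsection{Uncertain LTV Systems and IQCs}

The system $F_u(G,\Delta)$ is given by $w=\Delta(v)$, $x_G(0)=0$, and
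\begin{align*}
\dot x_G&=A_Gx_G+B_{G1}w+B_{G2}d,\\
v&=C_{G1}x_G+D_{G11}w+D_{G12}d,\\
e&=C_{G2}x_G+D_{G21}w+D_{G22}d .
\end{align*}
It is \emph{well-posed} if every $d\in\Ltwo$ determines unique signals in
$\Ltwo$ that depend causally on $d$. An IQC is specified by a
finite-dimensional linear filter $\Psi_i$, which may be time-varying, and
a symmetric matrix $M_i(t)$. Let $z_i$ be the response of $\Psi_i$ to
$(v,w)$ from zero initial state. Then $\Delta$ satisfies the IQC if
$\int_0^Tz_i^TM_iz_i\,dt\ge0$ whenever $w=\Delta(v)$.

Let $m\ge1$ IQCs be given. Stack the states of $G,\Psi_1,\ldots,\Psi_m$
into $x$ and treat $u:=(w,d)\in\R^{n_u}$ as a free input. This gives the
extended system $\dot x=Ax+Bu$ of \cite{seiler19}. For $\gamma>0$ define
\begin{align*}
J_0(u):=\|e\|^2-\gamma^2\|d\|^2,\qquad
J_i(u):=\int_0^Tz_i^TM_iz_i\,dt\quad(i=1,\ldots,m).
\end{align*}
This $J_0$ corresponds to the induced $\mathcal{L}_2$ gain. For the
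$\mathcal{L}_2$-to-Euclidean gain, assume $D_{G21}(T)=0$ and
$D_{G22}(T)=0$ and replace $\|e\|^2$ by $|e(T)|^2$. All results below
hold for both gains. Each $J_i$ has the form \eqref{eq:J} with matrices
$(Q_i,S_i,R_i,F_i)$. For $\lambda\in\R_+^m$ set
$J_\lambda:=J_0+\sum_{i=1}^m\lambda_iJ_i$, with matrices
$(Q_\lambda,S_\lambda,R_\lambda,F_0)$. The condition of \cite{seiler19}
is that $J_\lambda\ll0$ for some $\lambda$.

\begin{defn}
The IQCs \underline{strictly imply} the bound $\gamma$ if there is an
$\epsilon>0$ such that
\begin{align}
\label{eq:strict}
\min_{0\le i\le m}J_i(u)\le-\epsilon\|u\|^2\qquad\forall u\in\Ltwo .
\end{align}
The infimum of all such $\gamma$ is denoted by $\gamma_*$.
\end{defn}

In words, every trajectory that satisfies the IQCs up to a small
tolerance meets the gain bound with a margin. In particular, suppose
$\Delta$ satisfies the IQCs and $F_u(G,\Delta)$ is well-posed. Then
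\eqref{eq:strict} gives $J_0(u)\le-\epsilon\|d\|^2$ along every
trajectory, so the gain is less than $\gamma$. The margin has the same
role as in Theorem~\ref{thm:BRL}. It is automatic in the following case.

\begin{lem}
\label{lem:margin}
Assume $R_i\preceq0$ for $i=0,\ldots,m$ and $\sum_{i=0}^mR_i\prec0$. Then
\eqref{eq:strict} holds if and only if $J_0(u)<0$ for every $u\ne0$ with
$J_1(u),\ldots,J_m(u)\ge0$.
\end{lem}
\begin{proof}
Necessity is clear. If \eqref{eq:strict} fails, there are unit vectors
$u_k$ with a weak limit $u$ and $\liminf_kJ_i(u_k)\ge0$ for all $i$. Each
$J_i$ is a concave form plus a compact form. Hence it is weakly upper
semicontinuous and $J_i(u)\ge0$. Finally $u\ne0$, since otherwise
$\limsup_k\sum_iJ_i(u_k)<0$.
\end{proof}

\subsection{A Lossless DLMI and RDE Condition}

\begin{defn}
A \underline{test filter} of order $r$ is a family of systems
\begin{align*}
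\dot\eta(t)=L(s,t)\,u(t),\qquad\eta(0)=0,\qquad s\in\Sigma_r .
\end{align*}
Here $L(s,\cdot):[0,T]\to\R^{r\times n_u}$ is piecewise continuous,
$L(-s,\cdot)=L(s,\cdot)$, and $s\mapsto L(s,\cdot)$ is continuous in the
$\mathcal{L}_2$ norm. The map from $u$ to $\eta(T)$ is denoted by $L_s$.
\end{defn}

Given $s\in\Sigma_r$, $\lambda\in\R_+^m$, and $\kappa\ge0$, define the
augmented cost
\begin{align}
\label{eq:Jaug}
\mathcal{J}(u):=J_\lambda(u)-\kappa\,\eta(T)^T(I-ss^T)\,\eta(T).
\end{align}
It has the form \eqref{eq:J} with state $(x,\eta)$ and matrices
\begin{align}
\label{eq:aug}
\begin{aligned}
\mathcal{A}&:=\bmat{A&0\\0&0}, &
\mathcal{B}&:=\bmat{B\\L(s,\cdot)}, &
\mathcal{F}&:=\bmat{F_0&0\\0&\kappa(ss^T-I)},\\
\mathcal{Q}&:=\bmat{Q_\lambda&0\\0&0}, &
\mathcal{S}&:=\bmat{S_\lambda\\0}, &
\mathcal{R}&:=R_\lambda .
\end{aligned}
\end{align}
If $r=1$ then $ss^T=1$ and $\mathcal{J}=J_\lambda$. Thus the condition of
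\cite{seiler19} is Statement~2 of the next theorem with $r=1$.

\begin{thm}
\label{thm:main}
Let $G$, $m\ge1$ IQCs, and $\gamma>0$ be given. The following are
equivalent:
\begin{enumerate}
\item The IQCs strictly imply the bound $\gamma$.
\item There is a test filter of some order $r$ with the following
property. For each $s\in\Sigma_r$ there are $\lambda\in\R_+^m$,
$\kappa\ge0$, and $\epsilon>0$ such that the DLMI \eqref{eq:DLMI} with
the matrices \eqref{eq:aug} has a solution.
\item There is a test filter of order $r=m^2$ with the following
property. For each $s\in\Sigma_r$ there are $\lambda\in\R_+^m$ and
$\kappa\ge0$ such that $R_\lambda\prec0$ and the RDE \eqref{eq:RDE} with
the matrices \eqref{eq:aug} has a solution on $[0,T]$.
\end{enumerate}
If these hold, the gain of $F_u(G,\Delta)$ is less than $\gamma$ for
every $\Delta$ that satisfies the IQCs and gives a well-posed connection.
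\end{thm}
\begin{proof}
Theorem~\ref{thm:BRL} gives $(3\Rightarrow2)$. The filter required for
$(1\Rightarrow3)$ is constructed in Appendix~\ref{app:main}. The remaining
implication explains why the multiplier may depend on $s$.

$\mathbf{(2\Rightarrow1)}$ By Theorem~\ref{thm:BRL}, each $s$ has a pair
$(\lambda,\kappa)$ with $\mathcal{J}\ll0$. The operator
$L_s^*(I-ss^T)L_s$ is continuous in $s$, so the same pair works on a
neighborhood of $s$ with half the margin. The sphere is compact. Hence
finitely many pairs suffice, with a common margin $\epsilon>0$ and a
common bound $1+\sum_i\lambda_i\le c$.

Fix $u$ and set $f(s):=L_su$. We claim that $f(s)\in\R s$ for some $s$.
This is trivial for $r=1$. If it fails for $r\ge2$, then $f/|f|$ is a
self-map of $\Sigma_r$ that never sends $s$ to $-s$. It is therefore
homotopic to the identity and has degree one. However, $f(-s)=f(s)$, so
the map factors through projective space and has even degree. This proves
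the claim.

At such an $s$ the terminal penalty in \eqref{eq:Jaug} vanishes, and
$J_\lambda(u)\le-\epsilon\|u\|^2$. It follows that
$\min_iJ_i(u)\le-(\epsilon/c)\|u\|^2$.
\end{proof}

The filter in Statement~3 depends on the data and on $\gamma$, but its
order does not. In particular, the order stays fixed as $\gamma$
decreases to $\gamma_*$. Section~\ref{sec:lower} shows that $m^2$ cannot
be replaced by any order below $\lfloor m/2\rfloor+1$.

\subsection{RDE Condition for Two IQCs}

For two IQCs the search for a filter can be avoided. If
$R_\lambda\prec0$, let $N(\lambda)$ be the escape number of $J_\lambda$.
When $N(\lambda)=1$ the escape direction is unique up to sign.

\begin{thm}
\label{thm:two}
Let $m=2$. The IQCs strictly imply the bound $\gamma$ if and only if at
least one of the following holds:
\begin{enumerate}
\item[(i)] There is a $\lambda\in\R_+^2$ with $R_\lambda\prec0$ and
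$N(\lambda)=0$.
\item[(ii)] There is a continuous path $\lambda:[0,1]\to\R_+^2$ with
$R_{\lambda(\theta)}\prec0$ and $N(\lambda(\theta))=1$ for all $\theta$,
and a continuous choice $y(\theta)$ of escape directions, such that
$\lambda(1)=\lambda(0)$ and $y(1)=-y(0)$.
\end{enumerate}
Moreover, for $m=2$ the order in Statement~3 of Theorem~\ref{thm:main}
can be taken as $r=2$.
\end{thm}

The proof is in Appendix~\ref{app:two}. Alternative (i) is the condition
of \cite{seiler19}. Alternative (ii) proves the gain bound using only
multipliers for which that RDE blows up.

\subsection{Worst-Case Gain for Norm-Bounded Uncertainty}

The number $\gamma_*$ is defined in terms of signals. A signal pair
$(v,w)$ can satisfy finitely many IQCs without being generated by an
admissible operator. The next theorem closes this second gap for two
classes $\boldsymbol{\Delta}$ of operators
$\Delta=\diag(\Delta_1,\ldots,\Delta_b)$. Each class has a standard list
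of IQCs.
\begin{enumerate}
\item[(a)] Each $\Delta_j$ is an arbitrary causal linear operator on
$\Ltwo$, of given dimensions, with norm at most one. The list is
$\int_0^\tau(|v_j|^2-|w_j|^2)\,dt\ge0$ for $\tau\in[0,T]$ and
$j=1,\ldots,b$.
\item[(b)] Each $\Delta_j$ is an arbitrary real, scalar, linear
time-invariant (LTI) system, not necessarily rational, with $H_\infty$
norm at most one. The list is $\|\phi v_j\|^2-\|\phi w_j\|^2\ge0$ for
filters $\phi\in\RH$ and $j=1,\ldots,b$.
\end{enumerate}

\begin{thm}
\label{thm:ops}
Let $\boldsymbol{\Delta}$ be as in (a) or (b) and assume
$\sup_t\bar\sigma(D_{G11}(t))<1$, where $\bar\sigma$ is the largest
singular value. In case (b) assume also $D_{G21}=0$ and $D_{G22}=0$. Then
$F_u(G,\Delta)$ is well-posed for all $\Delta\in\boldsymbol{\Delta}$. The
supremum of its gain over $\boldsymbol{\Delta}$ is less than $\gamma$ if
and only if the statements of Theorem~\ref{thm:main} hold for some finite
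set of IQCs from the list.
\end{thm}

The proof is in Appendix~\ref{app:ops}. It does not bound the number of
IQCs, which may depend on $G$ and $\gamma$.

\section{Computational Approach}
\label{sec:comp}

\subsection{Analysis with a Fixed Filter}

Fix a test filter and a point $s$. The DLMI with the matrices
\eqref{eq:aug} is jointly affine in $(P,\lambda,\kappa,\gamma^2)$.
Minimizing $\gamma^2$ is therefore a convex problem of the type treated
in \cite{seiler19}. Let $\gamma(s)$ be the infimum of the feasible
$\gamma$ and set $\gamma_L:=\sup_s\gamma(s)$. By Theorem~\ref{thm:main},
$\gamma_L\ge\gamma_*$ for every filter, and $\gamma_*$ is the infimum of
$\gamma_L$ over filters of order $m^2$.

The DLMI is not jointly convex in $L$ and $P$. The search for $L$ can be
dropped if the order is allowed to grow.

\begin{cor}
\label{cor:basis}
Let $\ell_1,\ell_2,\ldots$ be an orthonormal basis of the input space
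consisting of piecewise continuous functions. Let $L^{(r)}$ be the
filter, independent of $s$, with rows $\ell_1^T,\ldots,\ell_r^T$. Then
$\gamma_{L^{(r)}}\to\gamma_*$ as $r\to\infty$.
\end{cor}

The proof is in Appendix~\ref{app:basis}.

\subsection{Gridding the Sphere}

A finite set of points $s$ gives a rigorous certificate. Let
$W(s):=L_s^*(I-ss^T)L_s$. Suppose $(\lambda,\kappa)$ passes the RDE test
at $s_0$ with $\mathcal{R}$ replaced by $\mathcal{R}+\epsilon I$. Then
$\mathcal{J}\le-\epsilon\|\cdot\|^2$ at $s_0$, and the same pair is valid
for all $s$ with $\kappa\|W(s)-W(s_0)\|<\epsilon$. For the filters in
Corollary~\ref{cor:basis} it is enough that $\kappa|s-s_0|<\epsilon$. If
the test holds, finitely many such neighborhoods cover $\Sigma_r$. Their
number depends on the margin and may be exponential in $r$, so the
approach is intended for small orders.

\section{Examples}
\label{sec:ex}

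Both examples use the $\mathcal{L}_2$-to-Euclidean gain. Each state is
constant outside the interval on which its derivative is specified. In
the cost formulas the states denote their final values.

\subsection{One Time-Varying Real Parameter}

Let $T=3$ and $w=\delta(t)v$ with $|\delta(t)|\le1$. The plant has three
scalar states, the output $e=a+b+c$, and
\begin{align*}
\dot a=d,\ v=0\ \text{ on }[0,1);\qquad
\dot b=w,\ v=a\ \text{ on }[1,2);\qquad
\dot c=w,\ v=a-b\ \text{ on }[2,3].
\end{align*}
Use the IQCs $\int_0^2(v^2-w^2)\,dt\ge0$ and $\int_2^3(v^2-w^2)\,dt\ge0$.
They give $|b|\le|a|\le\|d\|$ and $|c|\le|a-b|$. Thus
$|e(T)|\le|a+b|+|a-b|\le2\|d\|$, and $d=0$ forces $w=0$. Equality is
attained with $\delta=1$ and $d$ the indicator of $[0,1]$. By
Lemma~\ref{lem:margin}, $\gamma_*=2$, and this is also the true
worst-case gain.

Now consider any IQC with $\Psi=\diag(\Psi_{11},\Psi_{11})$ and
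$M=\diag(M_{11},-M_{11})$, where $\Psi_{11}$ may be dynamic and both
factors may be time-varying. This covers the scalings of \cite{seiler19}
for LTI uncertainty and for time-varying parameters, as well as their
conic combinations. Take $d$ as above and the complex trajectory with
$w=\mathrm{i}v$. It has $e(T)=2+2\mathrm{i}$. Its real and imaginary
parts are trajectories of the extended system. Their IQC values add to
zero and their values of $J_0$ add to $8-\gamma^2$. Hence the condition
of \cite{seiler19} requires $\gamma>2\sqrt2$ for every such IQC.

A filter of order two certifies any $\gamma^2=4+2\alpha$ with $\alpha>0$.
Take $\eta=(a,b)$, $\lambda_1>0$, and $\lambda_2>1$. The part of $u$
orthogonal to the three indicator functions that define $(a,b,c)$ enters
$J_\lambda$ through a separate term, which is uniformly negative. By
Finsler's lemma, a suitable $\kappa$ exists if
\begin{align*}
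(a+b+c)^2-\gamma^2a^2+\lambda_1(a^2-b^2)+\lambda_2\big((a-b)^2-c^2\big)
\end{align*}
is negative for $(a,b)=s$ and all $c$. Its maximum over $c$ is
\begin{align*}
\frac{\lambda_2}{\lambda_2-1}(s_1+s_2)^2+\lambda_2(s_1-s_2)^2
-\gamma^2s_1^2+\lambda_1(s_1^2-s_2^2).
\end{align*}
The infimum of the first two terms over $\lambda_2>1$ is
$4\max(s_1^2,s_2^2)$. Choose $\lambda_1=\alpha$ if $|s_1|\ge|s_2|$ and
$\lambda_1=4+\alpha$ otherwise. In both cases the infimum of the whole
expression is $-\alpha$, as required.

The last two intervals can be repeated $k$ times, with the sum $a+b+c$ of
one stage serving as $a$ in the next. The same arguments, with $2k$ IQCs,
show that $\gamma_*$ and the worst-case gain equal $2^k$. The condition
of \cite{seiler19} with any of the scalings above requires
$\gamma>(2\sqrt2)^k$. The ratio is unbounded although the uncertainty is
still one scalar parameter.

\subsection{A Lower Bound on the Filter Order}
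\label{sec:lower}

Let $T=2$ and let $a,b,d,v,w$ take values in $\R^k$. The plant has $e=b$
and
\begin{align*}
\dot a=d,\ v=0\ \text{ on }[0,1);\qquad
\dot b=w,\ v=a\ \text{ on }[1,2].
\end{align*}
Let $a\star b\in\R^{2k-1}$ be the coefficient vector of the product of
the polynomials with coefficient vectors $a$ and $b$. This classical
bilinear map has no zero divisors, so $|a\star b|\ge\rho_k|a||b|$ for
some $\rho_k>0$. Let $c_1,\ldots,c_{2k-1}$ be the standard basis of
$\R^{2k-1}$ and $c_{2k}:=-\sum_{i<2k}c_i$. For $\alpha>0$ consider the
$m=2k$ static IQCs
\begin{align*}
J_i(u)=\int_0^2\alpha(|v|^2-|w|^2)+c_i^T(v\star w)\,dt
=\alpha(|a|^2-\|w\|^2)+c_i^T(a\star b)\ge0 .
\end{align*}
Their sum gives $\|w\|\le|a|\le\|d\|$. They also bound every entry of
$a\star b$ in absolute value by $(2k-1)\alpha|a|^2$. Hence
$|b|\le C_k\alpha\|d\|$ with $C_k$ independent of $\alpha$. By
Lemma~\ref{lem:margin}, $\gamma_*\le C_k\alpha$.

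Next let $\gamma\le1$ and $\lambda\in\R_+^m$, and set
$\beta:=\alpha\sum_i\lambda_i$. If $w=0$ and $d$ is a constant pulse on
$[0,1]$, then $J_\lambda=(\beta-\gamma^2)|a|^2$. If $d=0$ and $w$ is a
constant pulse on $[1,2]$, then $J_\lambda=(1-\beta)|b|^2$. One of these
coefficients is nonnegative, so $J_\lambda\ge0$ on a subspace of
dimension $k$. On the other hand, $\mathcal{J}=J_\lambda$ on the subspace
$\{u:L_su\in\R s\}$, which has codimension at most $r-1$. Thus
$\mathcal{J}\ll0$ is impossible for $r\le k$.

Every filter of order $r\le k$ therefore has $\gamma_L\ge1$, while
$\gamma_*$ is arbitrarily small. An odd $m$ is covered by repeating one
IQC. Taking $k=1$ shows that the condition of \cite{seiler19} with two
IQCs can be conservative by any factor, and that the order $r=2$ in
Theorem~\ref{thm:two} is the smallest possible.

\section{Conclusions}

This paper gave a finite-horizon DLMI/RDE condition that holds exactly
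when $m$ given IQCs strictly imply a gain bound. The condition uses $m^2$
additional integrators and a family of multipliers indexed by a sphere.
The smallest lossless order is two for $m=2$. For larger $m$ it lies
between $\lfloor m/2\rfloor+1$ and $m^2$, and its value is open. Other
open questions are the efficient computation of low-order filters and a
bound on the number of IQCs needed in Theorem~\ref{thm:ops}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The proof of $(1\Rightarrow3)$ first restricts the multipliers to a
polytope on which $m^2-1$ linear functionals control all nonnegative
directions. A topological argument then matches multipliers to points of
the sphere. Let
$\Omega:=\{\mu\in\R_+^{m+1}:\sum_{i=0}^m\mu_i=1\}$ and
$J^\mu:=\sum_{i=0}^m\mu_iJ_i$. An inequality of the form
\begin{align}
\label{eq:homog}
J^\mu(u)-\kappa\,(L_su)^T(I-ss^T)L_su\ll0
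\end{align}
survives a small increase of $\mu_0$. Dividing by $\mu_0$ then gives
$\mathcal{J}\ll0$. By Theorem~\ref{thm:BRL}, it is enough to obtain
\eqref{eq:homog} for each $s$ with some $\mu\in\Omega$ and $\kappa\ge0$.

\subsection{Multipliers of Low Index}

\begin{lem}
\label{lem:index}
Suppose $\min_iJ_i(u)\le-4\epsilon\|u\|^2$ for all $u$. Then there are
$\mu^1,\ldots,\mu^k\in\Omega$ and integral operators
$K_1,\ldots,K_k:\Ltwo\to\R^{m-1}$ with continuous kernels such that, for
all $u$,
\begin{align}
\label{eq:net}
J^{\mu^a}(u)\le|K_au|^2-2\epsilon\|u\|^2\quad(a=1,\ldots,k),\qquad
\min_aJ^{\mu^a}(u)\le-2\epsilon\|u\|^2 .
\end{align}
\end{lem}
\begin{proof}
Set $q_i:=J_i+3\epsilon\|\cdot\|^2$ and $q^\mu:=\sum_i\mu_iq_i$, so that
$\min_iq_i\le-\epsilon\|\cdot\|^2$. Let $\Omega_0$ consist of those
$\mu\in\Omega$ for which $q^\mu$ is not positive definite on any
$m$-dimensional subspace. We first show that every $u$ has a
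$\mu\in\Omega_0$ with $q^\mu(u)\le0$.

Fix $\beta>0$ and a finite-dimensional subspace $\mathcal{V}\ni u$. The
function
\begin{align*}
f(h):=\sum_{i=0}^m\exp\big(\beta(q_i(u)-q_i(h))\big)
\end{align*}
tends to infinity with $\|h\|$, so it has a minimizer $\bar u$ on
$\mathcal{V}$. Let $\mu_i$ be the $i$-th term of $f(\bar u)$ divided by
$f(\bar u)$. The first- and second-order conditions are
\begin{align}
\label{eq:opt}
q^\mu(\bar u,h)=0,\qquad
q^\mu(h)\le2\beta\sum_i\mu_i\,q_i(\bar u,h)^2\qquad\forall h\in\mathcal{V}.
\end{align}
The first is a linear relation among the $m+1$ functionals
$q_i(\bar u,\cdot)$. Their common kernel $\mathcal{K}\subset\mathcal{V}$
thus has codimension at most $m$, and $q^\mu\le0$ on $\mathcal{K}$. If
$\bar u=0$ then $\mathcal{K}=\mathcal{V}$. Otherwise some $q_i(\bar u)$
is negative, so $\bar u\notin\mathcal{K}$, and \eqref{eq:opt} gives
$q^\mu\le0$ on $\mathcal{K}+\R\bar u$. In both cases $q^\mu$ has at most
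$m-1$ positive eigenvalues on $\mathcal{V}$.

Moreover $f(\bar u)\le f(u)=m+1$, so
$q_i(u)-q_i(\bar u)\le\beta^{-1}\log(m+1)$ for each $i$. Average with the
weights $\mu_i$ and use $q^\mu(\bar u)=0$ to obtain
$q^\mu(u)\le\beta^{-1}\log(m+1)$. The set of $\mu\in\Omega$ with this
bound and the eigenvalue property is therefore nonempty. It is compact,
and it shrinks as $\mathcal{V}$ and $\beta$ grow. Hence all these sets
have a common point. This point lies in $\Omega_0$ and satisfies
$q^\mu(u)\le0$.

Now choose finitely many $\mu^a\in\Omega_0$ such that every $J^\mu$ with
$\mu\in\Omega_0$ is within $\epsilon$ of some $J^{\mu^a}$ in operator
norm. This gives the second inequality in \eqref{eq:net}. By the spectral
theorem, the positive part of $q^{\mu^a}$ has rank at most $m-1$. Hence
$J^{\mu^a}(u)\le|K_au|^2-3\epsilon\|u\|^2$ for a bounded $K_a$ with
values in $\R^{m-1}$. Approximating its kernel by a continuous one gives
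the first inequality.
\end{proof}

For $m=1$ the lemma gives $J^{\mu^1}\ll0$, and Statement~3 holds with
$L=0$. The next two subsections treat $m\ge2$.

\subsection{A Topological Lemma}

The following facts are standard; (a) is the argument of
\cite[Lemma~1]{agrachev12}. Reduced integral homology is denoted by
$\tilde H_j$, with $\tilde H_{-1}$ nonzero only for the empty set. The
topological theorems used below can be found in \cite{hatcher02}.

\begin{lem}
\label{lem:top}
Let $X$ be a metric space.
\begin{enumerate}
\item[(a)] Let $C$ be a convex subset of a Euclidean space. If
$O\subset X\times C$ is open and its slice over each point of $X$ is
nonempty and convex, then the projection $O\to X$ has a continuous
section and is a homotopy equivalence.
\item[(b)] Let $X$ be contractible and $g:X\to\R$ continuous. Set
$O:=\{(x,t)\in X\times\R:g(x)<t^2\}$. Then
$\tilde H_{j+1}(O)\cong\tilde H_j(\{g<0\})$ for $j\ge-1$. These
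isomorphisms commute with the inclusions obtained by decreasing $g$. If
$\{g<0\}$ is nonempty and path connected, then $O$ is simply connected.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), combine locally constant sections with a partition of unity and
contract each slice along straight lines. For (b), cover $O$ by the open
sets $O_\pm:=\{g(x)<\max(\pm t,0)^2\}$. Both are contractible by (a), and
$O_+\cap O_-=\{g<0\}\times\R$. Apply the Mayer--Vietoris sequence and van
Kampen's theorem.
\end{proof}

\subsection{Proof of $\mathbf{(1\Rightarrow3)}$}

Let $m\ge2$ and $r:=m^2$. Apply Lemma~\ref{lem:index} and let
$\mathcal{P}$ be the convex hull of the points $\mu^a$.

\medskip\noindent\emph{Step 1: A continuous family of functionals.}
Discard the $\mu^a$ that are not vertices of $\mathcal{P}$. This
preserves \eqref{eq:net}. Triangulate $\mathcal{P}$ without new vertices
and let $t_a(\mu)$ be the barycentric coordinates. They are continuous,
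$\mu=\sum_at_a(\mu)\mu^a$, and at most $m+1$ of them are nonzero at any
$\mu$. Any $m+1$ of the vectors $c_a:=(1,a,\ldots,a^m)^T$ are linearly
independent. After scaling them by a common constant,
$|\sum_ay_ac_a|^2\ge\sum_ay_a^2$ whenever at most $m+1$ of the $y_a$ are
nonzero. Define
\begin{align*}
K(\mu)u:=\bmat{\sum_a\sqrt{t_a(\mu)}\;c_a\otimes K_au\\0}
\in\R^{(m+1)(m-1)+1}=\R^r .
\end{align*}
Then $|K(\mu)u|^2\ge\sum_at_a(\mu)|K_au|^2$. Let $\Pi(\mu)$ be the
self-adjoint operator of the form $|K(\mu)u|^2-J^\mu(u)$. It is
continuous in $\mu$, and \eqref{eq:net} gives
$\Pi(\mu)\succeq2\epsilon I$ on $\mathcal{P}$.

\medskip\noindent\emph{Step 2: Admissible pairs.} The ranges of all
$K(\mu)^*$ lie in one finite-dimensional space $\mathcal{Y}$. There is a
finite-dimensional subspace $\mathcal{V}$ such that
\begin{align}
\label{eq:galerkin}
\ip{y}{\Pi(\mu)^{-1}y}\le\max_{u\in\mathcal{V}}
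\big\{2\ip{y}{u}-\ip{u}{\Pi(\mu)u}+\epsilon\|u\|^2\big\}
\qquad\forall\mu\in\mathcal{P},\ y\in\mathcal{Y}.
\end{align}
Indeed, for $\|y\|=1$ the choice $u=\Pi(\mu)^{-1}y$ gives a strict
inequality. The same $u$ works for nearby $(\mu,y)$. By compactness
finitely many vectors suffice, and $\mathcal{V}$ is their span. For
$(\mu,\xi,u)\in\mathcal{P}\times\R^r\times\mathcal{V}$ define
\begin{align*}
\varphi(\mu,\xi,u)&:=J^\mu(u)+\epsilon\|u\|^2-|\xi-K(\mu)u|^2\\
&\phantom{:}=2\ip{K(\mu)^*\xi}{u}-\ip{u}{\Pi(\mu)u}+\epsilon\|u\|^2-|\xi|^2 .
\end{align*}
This function is strictly concave in $u$. Set
\begin{align*}
g(\mu,\xi):=\max_{u\in\mathcal{V}}\varphi(\mu,\xi,u),\qquad
Z:=\{(\mu,\xi):g(\mu,\xi)<0\}.
\end{align*}
The function $g$ is continuous and is a quadratic form in $\xi$. Thus $Z$
is contained in $Z':=\mathcal{P}\times(\R^r\setminus\{0\})$ and is
invariant under nonzero scaling of $\xi$.

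Let $(\mu,\xi)\in Z$ with $|\xi|=1$. By \eqref{eq:galerkin},
$\theta:=\ip{K^*\xi}{\Pi^{-1}K^*\xi}<1$. The Cauchy--Schwarz inequality
gives $(\xi^TKu)^2\le\theta\ip{u}{\Pi u}$ for all $u\in\Ltwo$. Therefore
\begin{align}
\label{eq:adm}
J^\mu(u)-|K(\mu)u|^2+(\xi^TK(\mu)u)^2\le-2\epsilon(1-\theta)\|u\|^2 .
\end{align}

\medskip\noindent\emph{Step 3: The inclusion $Z\subset Z'$ is a weak
homotopy equivalence.} First consider the inclusion
\begin{align}
\label{eq:incl}
\{\varphi<0\}\subset\mathcal{P}\times\big((\R^r\times\mathcal{V})\setminus\{0\}\big).
\end{align}
Use the coordinate $\zeta:=\xi-K(\mu)u$ in place of $\xi$. The smaller
set becomes $\{J^\mu(u)+\epsilon\|u\|^2<|\zeta|^2\}$. Its slice over any
$(\zeta,u)\ne0$ is convex in $\mu$, and it is nonempty by the second
inequality in \eqref{eq:net}. By Lemma~\ref{lem:top}(a), both sets in
\eqref{eq:incl} project onto $\{(\zeta,u)\ne0\}$ by homotopy
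equivalences. Hence \eqref{eq:incl} is a homotopy equivalence.

Next complete the square in $u$. This gives an invertible linear change of
coordinates $(\xi,u)\mapsto(\xi,z)$, continuous in $\mu$, with
$\varphi=g(\mu,\xi)-|z|^2$. Let $g'(\mu,\xi):=-|\xi|^2$. Taking $u=0$
shows that $g\ge g'$. In these coordinates \eqref{eq:incl} is the
inclusion $\{g<|z|^2\}\subset\{g'<|z|^2\}$. Apply
Lemma~\ref{lem:top}(b) once for each coordinate of $z$. It follows that
$Z=\{g<0\}\subset\{g'<0\}=Z'$ induces isomorphisms in homology. In
particular, $Z$ has the homology of $\Sigma_r$.

The last row of $K(\mu)$ is zero, so
$g=g_0(\mu,\xi_1,\ldots,\xi_{r-1})-\xi_r^2$. Since $r\ge4$, the groups
$\tilde H_0(Z)$ and $\tilde H_1(Z)$ vanish. By Lemma~\ref{lem:top}(b),
$\{g_0<0\}$ is nonempty and path connected, and hence $Z$ is simply
connected. So is $Z'$. A homology isomorphism between simply connected
spaces is a weak homotopy equivalence.

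\medskip\noindent\emph{Step 4: The filter.} The map $\xi\mapsto-\xi$ acts
freely on $Z$ and $Z'$. These spaces are the universal covers of their
quotients, so the inclusion of the quotients is also a weak homotopy
equivalence. Hence so is the map $Z/\pm\to\RP^{r-1}$ that sends
$(\mu,\pm\xi)$ to the line $\R\xi$. Since $\RP^{r-1}$ is a CW complex,
its identity map lifts up to homotopy \cite[Proposition~4.22]{hatcher02}.
This gives a continuous map $\R s\mapsto(\mu(s),\pm\xi(s))$ into $Z/\pm$,
normalized by $|\xi(s)|=1$, and a homotopy of lines from $\R\xi(s)$ to
$\R s$.

Two lines that are not orthogonal are related by the rotation through the
acute angle between them, and this rotation depends continuously on the
lines. Divide the homotopy into short steps and compose these rotations.
The result is a continuous orthogonal matrix $U(s)=U(-s)$ with
$U(s)\xi(s)=\pm s$. Define
\begin{align*}
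L_s:=U(s)K(\mu(s)).
\end{align*}
This is a test filter of order $m^2$. It satisfies
$|L_su|=|K(\mu(s))u|$ and $s^TL_su=\pm\xi(s)^TK(\mu(s))u$. Thus
\eqref{eq:adm} is \eqref{eq:homog} with $\mu=\mu(s)$ and $\kappa=1$. This
completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:basis}}
\label{app:basis}

Let $\gamma>\gamma_*$. Apply Lemma~\ref{lem:index}, let $\mathcal{P}$ be
the convex hull of the $\mu^a$, and write $L$ for the operator of
$L^{(r)}$. For all large $r$, $|K_au|^2\le\epsilon\|u\|^2$ on $\ker L$
for every $a$. Then $J^\mu\le-\epsilon\|\cdot\|^2$ on $\ker L$ for all
$\mu\in\mathcal{P}$.

Fix $s\in\Sigma_r$. On the affine space $\{u:Lu=s\}$ the function
$J^\mu(u)$ is continuous, concave in $u$, and affine in $\mu$. Also
$\|u\|\ge1$ there, so $\min_{\mu\in\mathcal{P}}J^\mu(u)\le-2\epsilon$.
Since $\mathcal{P}$ is compact and convex, the minimax theorem
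\cite{sion58} gives one $\mu$ with $J^\mu\le-2\epsilon$ on the whole
affine space. Decompose a general input into $u_0\in\ker L$ and a part
that is $J^\mu$-orthogonal to $\ker L$. Then
$J^\mu(u)=J^\mu(u_0)+(Lu)^T\Theta Lu$ for a symmetric matrix $\Theta$
with $s^T\Theta s<0$. Finsler's lemma gives
$\Theta-\kappa(I-ss^T)\prec0$ for large $\kappa$, and \eqref{eq:homog}
follows. Hence $\gamma_*\le\gamma_{L^{(r)}}\le\gamma$ for all large $r$.

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\subsection{Proof of Lemma~\ref{lem:morse}}

If $\nu_2<0\le\nu_1$ then $J\ll0$ on $\sigma^\perp$, and so $R\prec0$.
Thus assume $R\prec0$. In the equivalent inner product
$(u,h):=-\int_0^Tu^TRh\,dt$, write $J(u)=(u,\Gamma u)-(u,u)$ with
$\Gamma$ compact and self-adjoint. Let $E_\tau$ be multiplication by the
indicator of $[\tau,T]$. The two largest min-max values
$k_1(\tau)\ge k_2(\tau)$ of $E_\tau\Gamma E_\tau$ are continuous in
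$\tau$ and vanish at $T$. Moreover, $\nu_j\ge0$ if and only if
$k_j(0)\ge1$.

Let $p$ solve $\dot p=-A^Tp-Qx-Su$ with $p(T)=Fx(T)$. Integration by
parts gives $J(u,h)=\ip{S^Tx+Ru+B^Tp}{h}$. Comparison with
\eqref{eq:Ham} shows that the eigenvectors of $E_\tau\Gamma E_\tau$ with
eigenvalue one are the nonzero multiples of the escape inputs that start
at $\tau$. Such an input is $J$-orthogonal to all inputs supported in
$[\tau,T]$. Hence $J$ vanishes on $\mathcal{E}$.

If $\nu_1\ge0$ then $k_1(\tau)=1$ for some $\tau$, so $N\ge1$. If also
$\nu_2<0$ then $J$ cannot vanish on a plane, so $N=1$.

Conversely, let $\mathcal{E}=\R u$ with $u\ne0$. Then $\nu_1\ge0$.
Suppose $\nu_2\ge0$ and let $\tau_2$ be the last time with $k_2\ge1$.
Then $k_2(\tau_2)=1$. This eigenvalue is simple, so $k_1(\tau_2)>1$.
Hence $k_1(\tau_1)=1$ for some $\tau_1>\tau_2$, and $u$ is supported in
$[\tau_1,T]$. It follows that $u$ is an eigenvector with eigenvalue one
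for every $\tau\in[\tau_2,\tau_1]$. For $\tau$ slightly above $\tau_2$ we
still have $k_1(\tau)>1$, and therefore $k_2(\tau)\ge1$. This contradicts
the choice of $\tau_2$.

\subsection{Sufficiency}

The sign change of $y$ is first related to the eigenvector $\sigma$. Let
$R_\lambda\prec0$ and $N(\lambda)=1$, and let $u_y$ be the escape input
with direction $y$. Since $J_\lambda(u_y)=0$ and $\nu_2<0$, we have
$\ip{\sigma}{u_y}\ne0$. Assign to $(\lambda,\sigma)$ the escape direction
with $\ip{\sigma}{u_y}>0$. This assignment is odd in $\sigma$. It is also
continuous. Indeed, along a convergent sequence $(\lambda_k,\sigma_k)$,
every limit point of the escape times and directions $(\tau_k,y_k)$
satisfies $X_1(\tau)y=0$ for the limiting multiplier, and the
corresponding inputs converge in $\Ltwo$. Therefore $y$ changes sign along
a closed path if and only if $\sigma$ does.

Alternative (i) gives $J_\lambda\ll0$, so the test holds with $L=0$.
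Under (ii) there is a continuous $\sigma(\theta)$ with
$\sigma(1)=-\sigma(0)$. For $\theta\in[0,1]$ set
\begin{align*}
s:=\bmat{\cos\pi\theta\\ \sin\pi\theta},\qquad
L_{\pm s}u:=\bmat{-\sin\pi\theta\\ \cos\pi\theta}\ip{\sigma(\theta)}{u}.
\end{align*}
The definitions at $\theta=0$ and $\theta=1$ agree because both factors
change sign. The cost is
$\mathcal{J}(u)=J_{\lambda(\theta)}(u)-\kappa\ip{\sigma(\theta)}{u}^2$.
For $\kappa>\max_\theta\nu_1$ it satisfies $\mathcal{J}\ll0$ uniformly in
$\theta$. This remains true after projecting $\sigma(\theta)$ onto the
span of sufficiently many continuous basis functions. The result is a
test filter of order two, and Theorem~\ref{thm:main} gives
\eqref{eq:strict}.

\subsection{Necessity}

Assume \eqref{eq:strict} holds with $\epsilon=8\delta$, and that both (i)
and (ii) fail. Let $\nu_k(\mu)$ be the min-max values of $J^\mu$ on the
triangle $\Omega$. Since (i) fails, $\nu_1\ge0$ on $\Omega$. Let
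$\Omega_1$ be the relatively open set where $\nu_2<0$. A loop in
$\Omega_1$ that reverses $\sigma$ could be moved off the edge $\mu_0=0$
and rescaled to give (ii). Hence $\sigma$ has a continuous choice on
$\Omega_1$.

\medskip\noindent\emph{Step 1: Extension to a punctured triangle.} For
$c>0$ define $C(\mu,c):=\{u:J^\mu(u)>-c\|u\|^2\}$. Let $E$ be the
spectral subspace of $J^\mu$ for $(-c,\infty)$. Shrinking the component
in $E^\perp$ deforms $C(\mu,c)$ onto $E\setminus\{0\}$. If
$\mu\notin\Omega_1$ then $\dim E\ge2$. In that case $C(\mu,c)$ is path
connected, and each loop in it can be deformed into
$\mathcal{W}\setminus\{0\}$ for a plane $\mathcal{W}\subset E$. (If
$\dim E\ge3$, every loop is contractible.)

Triangulate $\Omega$ so that $J^\mu$ varies by at most $\delta$ in norm
on each triangle. Keep $\sigma$ on the simplices contained in $\Omega_1$
and extend it as follows.
\begin{itemize}
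\item At each remaining vertex $\mu$, choose a vector in $C(\mu,\delta)$.
\item Each remaining edge contains a point $\mu'\notin\Omega_1$. Join its
two end values by a path in $C(\mu',2\delta)$.
\item Each remaining triangle contains a point $\mu''\notin\Omega_1$, and
its boundary values form a loop in $C(\mu'',4\delta)$. Deform this loop
into a punctured plane as above. This extends $\sigma$ to the triangle
minus its center $o_j$, with values in $\mathcal{W}_j\setminus\{0\}$ that
are constant along rays in an open disk $D_j$ around $o_j$.
\end{itemize}
Now $\sigma$ is continuous on $\Omega':=\Omega\setminus\{o_1,o_2,\ldots\}$
and $\sigma(\mu)\in C(\mu,5\delta)$. Also
$\mathcal{W}_j\setminus\{0\}\subset C(o_j,5\delta)$. The range of
$\sigma$ is compact and excludes zero. Project it onto a sufficiently
large subspace $\mathcal{V}$ of finite dimension $p\ge3$ that contains
all $\mathcal{W}_j$. The projected map, again denoted by $\sigma$,
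satisfies $\sigma(\mu)\in C(\mu,6\delta)$.

\medskip\noindent\emph{Step 2: Contradiction.} Let
$\mathbb{P}\cong\RP^{p-1}$ be the space of lines $\ell\subset\mathcal{V}$.
Define open subsets of $\Omega\times\mathbb{P}$ by
\begin{align*}
O_1:=\{(\mu,\ell):\mu\in\Omega',\ \sigma(\mu)\notin\ell\},\qquad
O_2:=\bigcup_j\{(\mu,\ell):\mu\in D_j,\ \ell\not\subset\mathcal{W}_j\}.
\end{align*}
By \eqref{eq:strict} and Lemma~\ref{lem:top}(a), there is a continuous
$\Lambda:\mathbb{P}\to\Omega$ with
$J^{\Lambda(\ell)}\le-7\delta\|\cdot\|^2$ on $\ell$. Thus $\ell$ misses
$C(\Lambda(\ell),6\delta)$, and $\ell\mapsto(\Lambda(\ell),\ell)$ maps
$\mathbb{P}$ into $O_1\cup O_2$. Use cohomology with coefficients in
$\mathbb{Z}_2$ and let $\chi$ be the pullback of the generator of
$H^1(\mathbb{P})$. The map just constructed shows that $\chi^{p-1}\ne0$
on $O_1\cup O_2$.

On the other hand, $O_1$ deforms onto the projectivization of the bundle
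$\sigma^\perp\subset\mathcal{V}$ over $\Omega'$. This bundle is orientable
and $\Omega'$ has the homotopy type of a graph, so the bundle is trivial.
Hence $O_1\simeq\Omega'\times\RP^{p-2}$ and $\chi^{p-1}=0$ on $O_1$. Each
component of $O_2$ deforms onto $\RP^{p-3}$, so $\chi^{p-1}=0$ on $O_2$
as well. Each component of $O_1\cap O_2$ deforms onto the product of a
circle and $\RP^{p-3}$. Its cohomology in degree $p-2$ is generated by
$\omega_j\chi^{p-3}$, where $\omega_j\in H^1(\Omega')$ is the winding
number around $o_j$. These classes extend to $O_1$. The Mayer--Vietoris
connecting map $H^{p-2}(O_1\cap O_2)\to H^{p-1}(O_1\cup O_2)$ is
therefore zero. Exactness gives $\chi^{p-1}=0$ on $O_1\cup O_2$, which is
a contradiction.

\section{Proof of Theorem~\ref{thm:ops}}
\label{app:ops}

Let $G_{11}$ be the map from $w$ to $v$. A causal contraction is also a
contraction in the norm with weight $e^{-2\alpha t}$. In this norm
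$G_{11}$ has gain at most $\sup_t\bar\sigma(D_{G11}(t))+O(1/\alpha)$,
which is below one for large $\alpha$. Hence $(I-\Delta G_{11})^{-1}$ is
causal and bounded uniformly over $\boldsymbol{\Delta}$. This proves
well-posedness, and it bounds $\|u\|$ by a fixed multiple of $\|d\|$ on
closed-loop trajectories.

All IQCs in the lists are valid by causality and, in case (b), because
scalar LTI systems commute. Thus \eqref{eq:strict} gives
$J_0(u)\le-\epsilon\|d\|^2$ uniformly over $\boldsymbol{\Delta}$, which
proves sufficiency. For necessity, assume the worst-case gain is less
than $\gamma$. Then there is a $c_0>0$ such that
\begin{align}
\label{eq:true}
J_0(u)\le-c_0\|u\|^2\quad\text{on every closed-loop trajectory with }
\Delta\in\boldsymbol{\Delta}.
\end{align}
Suppose that \eqref{eq:strict} fails for every finite set from the list.
We contradict \eqref{eq:true} in each case.

\subsection{Causal Blocks}

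The following interpolation fact is known \cite{lance69}. Let
$\alpha(t):=\int_0^t|v|^2$ and $\beta(t):=\int_0^t|w|^2$. If
$\beta\le\alpha$ on $[0,T]$, then $w=\Delta v$ for a causal linear
contraction $\Delta$. To see this, define $Vf:=(f\circ\alpha)\,v$ and
$Wf:=(f\circ\beta)\,w$ for scalar $f\in\mathcal{L}_2[0,\alpha(T)]$. Then
$V$ is an isometry, $W$ is a contraction, and $\Delta:=WV^*$ maps $v=V1$
to $w$. If $h$ vanishes on $[0,\tau]$ then $V^*h$ vanishes on
$[0,\alpha(\tau)]$. Since $\beta(\tau)\le\alpha(\tau)$, the signal
$\Delta h$ vanishes on $[0,\tau]$.

Take a time grid of mesh $h$ that contains all discontinuities of the
state matrices. There is a $u$ with $\|u\|=1$ for which $J_0(u)$ and all
IQC values with $\tau$ on the grid exceed $-h$. Below, $o(1)$ denotes a
term that tends to zero with $h$, uniformly in $u$ and in time. Let
$k:=\lceil1/h\rceil$. On each grid cell let $\tilde u$ consist of $k$
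consecutive copies of the restriction of $u$ to that cell, each
compressed in time by the factor $k$. The integrals of $u$ and $uu^T$
over each cell are unchanged, and each copy carries the fraction $1/k$ of
them.

By variation of constants $\tilde x-x=o(1)$, and both states vary by
$o(1)$ within a cell. The state and the matrices can therefore be frozen
on each cell, at the same values for both inputs, with a total error
$o(1)$ in each quadratic integral. It follows that
$J_0(\tilde u)=J_0(u)+o(1)$. It also follows that each running IQC value
for $\tilde u$ is within $o(1)$ of the linear interpolant of the grid
values for $u$. Thus, for some positive $\rho=o(1)$,
\begin{align*}
\int_0^\tau|\tilde w_j|^2dt\le\int_0^\tau|\tilde v_j|^2dt+\rho
\qquad\forall\tau\in[0,T],\ j=1,\ldots,b .
\end{align*}
Set $\tilde w_j$ to zero until its accumulated energy reaches $\rho$. The
resulting signal satisfies the interpolation condition with
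$\tilde v_j$. Hence $\|\tilde w-\Delta\tilde v\|^2\le b\rho$ for some
$\Delta\in\boldsymbol{\Delta}$. By the uniform bound on
$(I-\Delta G_{11})^{-1}$, the closed-loop trajectory $u'$ with this
$\Delta$ and the disturbance $\tilde d$ satisfies
$\|u'-\tilde u\|=o(1)$. Then $\|u'\|=1+o(1)$ and $J_0(u')\ge-o(1)$. This
contradicts \eqref{eq:true} for small $h$.

\subsection{Scalar LTI Blocks}

Choose strictly proper $\phi_1,\phi_2,\ldots\in\RH$ whose impulse
responses are dense in $\Ltwo$. For each $k$ there is a unit vector $u_k$
for which $J_0$ and the IQC values with filters $1,\phi_1,\ldots,\phi_k$
all exceed $-1/k$. Pass to a subsequence with weak limit $u$. The states
of $G$ converge uniformly, and so do the outputs $e_k$, because $e$ has
no feedthrough. Hence $J_0(u)\ge0$.

Moreover $u\ne0$. Otherwise $e_k\to0$, and $J_0(u_k)>-1/k$ forces
$d_k\to0$. The IQCs with filter $1$ then give
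$\|w_k\|^2\le\|D_{G11}w_k\|^2+o(1)$. Thus $w_k\to0$, which contradicts
$\|u_k\|=1$.

Strictly proper filters are compact on $\Ltwo$, so their IQCs pass to the
limit. By density, each scalar channel $(v,w)$ of the limit satisfies
\begin{align}
\label{eq:conv}
\|f*w\|\le\|f*v\|\qquad\forall f\in\Ltwo,
\end{align}
where $*$ is causal convolution on $[0,T]$. Let $[0,a]$ be the longest
initial interval on which $v$ vanishes. Taking $f$ to be the indicator of
$[T-a,T]$ shows that $w$ vanishes there too. If $a=T$, take $\Delta=0$ in
this channel.

Otherwise, use Titchmarsh's theorem \cite{titchmarsh26}: if $g*v=0$ on
$[0,T]$, then $g=0$ on $[0,T-a]$. A signal orthogonal to all $f*v$ has a
time reversal $g$ with $g*v=0$. Hence the signals $f*v$ are dense in
$\mathcal{L}_2[a,T]$. By \eqref{eq:conv}, the map $f*v\mapsto f*w$
extends to a contraction on this space, and it commutes with the
integration operator. By Sarason's theorem \cite{sarason67}, every
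contraction on $\mathcal{L}_2[a,T]$ that commutes with integration is the
restriction of an LTI system $\Delta$ with $H_\infty$ norm at most one.
Averaging $\Delta$ with its complex conjugate makes it real. Then
$f*w=f*\Delta v$ for all $f$, so $w=\Delta v$.

Thus $u$ is a nonzero closed-loop trajectory with $J_0(u)\ge0$, which
contradicts \eqref{eq:true}.

\end{document}
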